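\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\R{\mathbf{R}}
\def\1{\mathbf{1}}
\def\pa{\partial}
\def\ep{\epsilon}
\newcommand{\la}{\lambda}
\newcommand{\ka}{\kappa}
\newcommand{\om}{\omega}
\newcommand{\Sc}{\mathcal S}
\newcommand{\xh}{x^{\mathrm{hon}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{Global stability, turnpikes and Nash equilibria in the mean field game model of corruption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The three-state mean-field game of corruption of Kolokoltsov and Malafeyev is studied in the presence of a social norm. Its corrupted equilibrium is shown to be globally stable under its own control for all values of the parameters. Suppose that decisions are executed fast enough, or slowly enough (one critical relation between the rates being excluded), or that the interaction is weak enough. Then every solution of the undiscounted forward-backward problem spends all but a bounded amount of time near the stationary solutions, even when several of these coexist. For all parameters, we also determine which stationary solutions give approximate Nash equilibria of the $N$-player game with long-run average payoff.
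\end{abstract}

\section{Introduction}

Corruption in a large bureaucracy is a collective phenomenon: both the temptation to take a bribe and the risk of doing so depend on the conduct of one's colleagues. Kolokoltsov and Malafeyev \cite{KM17} described it by a mean-field game (MFG) with three states. They listed the stationary solutions in pure strategies, settled the local stability of the honest ones, and gave a sufficient condition for the local stability of the corrupted one. They then asked whether the solutions of the dynamic problem approach the stationary ones, and whether the stationary solutions are approximate Nash equilibria for finitely many players. In \cite{KM18} they treated a related model with $2d$ states. For small interaction and restricted terminal data, they constructed particular dynamic solutions, with a constant control, that follow a turnpike. The book \cite{KM19} surveys these models. Neumann \cite{Neu} computed the mixed stationary equilibria of a simplified discounted version of \cite{KM17} without the principal and the fine. A version with random audits is studied in \cite{NS}.

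In the general theory of mean-field games, founded in \cite{LL} and \cite{HMC}, convergence to a stationary solution is known under monotonicity assumptions or mild violations of them, see \cite{GMS}, \cite{CP}. For discounted potential games on the torus, H\"ofer \cite{Hof} showed by a Lyapunov functional that all limit points are stationary. Without monotonicity, convergence can fail, see \cite{DST}, \cite{Mas}. Approximate Nash equilibria for ergodic finite-state games are constructed in \cite{CZ} in a monotone setting, and the role of a global attractor for long-run payoffs is explained in \cite{TLEA}. In the model of \cite{KM17} the transition rates depend on the distribution, the optimal control is discontinuous, and there may be several stationary solutions. The results just quoted do not answer the two questions for it.

Here we first remove the stability condition of \cite{KM17} and replace local stability by global stability. Next we extend the classification of stationary solutions to a description of the long-time behavior of \emph{all} dynamic solutions, whose controls may switch any number of times. This is done for fast execution, for slow execution off one critical surface, and for weak interaction, in each case for arbitrary wages and fines. The remaining range of rates is left open. Finally, we answer the second question for the long-run average payoff and all parameters. The answer is positive with exactly one exception.

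The stability proof uses tools that are standard for epidemic models, see \cite{Het}, \cite{KW}. The main step of the paper is the construction of a Lyapunov functional for the forward-backward system. It adapts the frequency multipliers of Popov and of Zames and Falb, see \cite{Kh}, \cite{ZF}. The idea of excluding oscillations under positive feedback by a phase condition appears in \cite{Ang}.

Sections 2 and 3 contain the model and the theorems, and Section 4 comments on their meaning and limits. The proofs occupy the last three sections.

\section{The model and the objectives of analysis}

Each agent is honest ($H$), corrupted ($C$) or reserved ($R$). We write $x=(h,c,\rho)$ for the fractions of agents in these states and $\Sigma$ for the simplex of such vectors. The coefficients $q_{inf}$ and $q_{soc}$ of \cite{KM17}, which measure infection and the social norm, are denoted by $p$ and $q$. We put
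\[
a=b+qh,\qquad \ka=\la+pc,
\]
where $b$ is the effort of the principal and $\la$ is the rate of execution of decisions. An agent with controls $u_H,u_C\in[0,1]$ jumps with the rates
\begin{equation}\label{rates}
H\to C:\ \la u_H+pc,\qquad C\to H:\ \la u_C,\qquad C\to R:\ a,\qquad R\to H:\ r.
\end{equation}
She earns $w_H$, $w_C$ or $w_R$ per unit of time and pays the fine $f$ at each jump $C\to R$. Throughout the paper
\begin{equation}\label{ass}
\la,r,b,q>0,\qquad p,f\ge0,\qquad w_C>w_H>w_R\ge0.
\end{equation}

The evolution of $x$ depends on the common control only through the number $u_Hh-u_Cc\in[-c,h]$. So nothing is lost by taking $u_H=u$, $u_C=1-u$, and then
\begin{equation}\label{fw}
\left\{\begin{aligned}
&\dot h=r\rho-phc-\la(uh-(1-u)c),\\
&\dot c=phc-ac+\la(uh-(1-u)c),\\
&\dot\rho=ac-r\rho.
\end{aligned}\right.
\end{equation}
The value $u=1$ means corruption, $u=0$ means honesty, and the other values are mixed strategies. With $s^\pm=\max(\pm s,0)$, the HJB equation for the optimal payoff $g$ is
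\[
\left\{\begin{aligned}
&\dot g_R+w_R+r(g_H-g_R)=0,\\
&\dot g_H+w_H+\la(g_C-g_H)^++pc(g_C-g_H)=0,\\
&\dot g_C+w_C-af+\la(g_C-g_H)^-+a(g_R-g_C)=0.
\end{aligned}\right.
\]
Set $Y=f+(w_H-w_R)/r$ and
\[
\bar x=\frac1q\left[\frac{w_C-w_H}{Y}-b\right],\qquad
D=\frac{g_C-g_H}{qY},\qquad y=\frac{g_H-g_R-(w_H-w_R)/r}{qY}.
\]
The number $\bar x$ is the classifying parameter of \cite{KM17}. Taking differences in the HJB equation gives
\begin{equation}\label{bw}
\left\{\begin{aligned}
&\dot D=(\ka+a)D+ay+h-\bar x,\\
&\dot y=ry-\la D^+-pcD,
\end{aligned}\right.
\end{equation}
so that the wages and the fine enter only through $\bar x$. The MFG consistency condition reads
\begin{equation}\label{cons}
u=1\ \text{ a.e. on }\{D>0\},\qquad u=0\ \text{ a.e. on }\{D<0\}.
\end{equation}

A \emph{solution} on a time interval is a bounded Lipschitz function $X=(x,D,y)$ with $x\in\Sigma$ that satisfies \eqref{fw}--\eqref{cons} with some measurable $u(t)\in[0,1]$. It is \emph{entire} if the interval is $\R$, and \emph{stationary} if it is constant. The set of stationary solutions is denoted by $\Sc$.

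We say that the game has the \emph{turnpike property} if for any $\ep,\Lambda>0$ there is $\tau<\infty$ such that
\begin{equation}\label{tp}
\operatorname{meas}\{t\in[0,T]:\operatorname{dist}(X(t),\Sc)\ge\ep\}\le\tau
\end{equation}
for every $T$ and every solution on $[0,T]$ with $|D(T)|+|y(T)|\le\Lambda$.

In the \emph{$N$-player game} each player jumps with the rates \eqref{rates}, where $x$ is the empirical distribution. A strategy is any pair $(u_H,u_C)$ that is predictable with respect to the history of all players. The payoff is the upper limit, as $T\to\infty$, of the expected net income on $[0,T]$ divided by $T$. Suppose all players use the constant control $(u,1-u)$. We denote by $\ep_N(u)$ the supremum, over all initial configurations and all strategies of one player, of the gain she can obtain by deviating.

\section{Results}

For $u\in(0,1]$ let $h^u$ be the unique root in $(0,1)$ of
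\[
Q_u(h)=\la uh(r+b+qh)-r(1-h)[b+\la(1-u)-(p-q)h].
\]
Let $h^0=1$ if $p-q\le b+\la$, and $h^0=(b+\la)/(p-q)$ otherwise. For $u\in[0,1]$ let $x^u=(h^u,c^u,\rho^u)\in\Sigma$ be the point with
\[
c^u=\frac{r(1-h^u)}{r+b+qh^u},
\]
and let $\xh=(1,0,0)$. Thus $x^1$ is the corrupted equilibrium $x^*$ of \cite{KM17}. The point $x^0$ is $\xh$ if $h^0=1$, and it is the point $x^{**}$ of \cite{KM17} if $h^0<1$.

\begin{theorem}\label{th1}
Assume \eqref{ass}.

(i) For each constant $u\in[0,1]$, the point $x^u$ is an asymptotically stable rest point of \eqref{fw}. It attracts the whole of $\Sigma$, unless $u=0$ and $h^0<1$. In that case it attracts all points with $c>0$, and the remaining points tend to the unstable rest point $\xh$.

(ii) A stationary solution is determined by its distribution. The distributions that occur are exactly the following:
\begin{itemize}
\item $x^1$ with $u=1$, if $\bar x\ge h^1$;
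\item $x^0$ with $u=0$, if $\bar x\le h^0$;
\item $\xh$ with $u=0$, if $\bar x\le1$;
\item $x^u$ with the unique $u\in(0,1)$ such that $h^u=\bar x$, if $h^1<\bar x<h^0$.
\end{itemize}
\end{theorem}

\begin{remark}
In \cite{KM17} the point $x^1$ is proved to be locally stable when
\[
-\la q/r\le q-p\le r^{-2}[rp+(r+b)(br+r\la+b\la)].
\]
By (i), whose proof also covers $q=0$, no condition is needed. The pure solutions in (ii) are those of \cite{KM17}, and the mixed one is of the kind studied in \cite{Neu}. We need the full list for the next theorem, which is our main result.
\end{remark}

\begin{theorem}\label{th2}
Assume \eqref{ass}.

(i) There is a solution on $[0,T]$ with any prescribed $x(0)$, $D(T)$, $y(T)$, and a solution on $[0,\infty)$ with any prescribed $x(0)$.

(ii) There are positive thresholds $\la_0,\la_1,\ep_0$, independent of the wages and the fine, such that the game has the turnpike property in each of the following cases:
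\begin{itemize}
\item[(a)] $\la\ge\la_0(b,r,p,q)$;
\item[(b)] $p\ne q+b$ and $\la\le\la_1(b,r,p,q)$;
\item[(c)] $p+q\le\ep_0(b,r)$, with $\la>0$ arbitrary.
\end{itemize}

(iii) In the cases (a)--(c), every solution on $[0,\infty)$ converges to a stationary solution. In particular, all periodic solutions are stationary. If moreover $\Sc$ is a single point, then $\tau$ can be chosen so that the set in \eqref{tp} lies in $[0,\tau]\cup[T-\tau,T]$.
\end{theorem}

\begin{remark}
None of the conditions (a)--(c) forces uniqueness. Since $h^1<h^0$ always holds, suitable wages produce three stationary solutions, and four if $h^0<1$. The latter happens in case (b) when $p>q+b$. In case (a) three solutions coexist for all $\bar x\in(r/\la,1)$, because $h^1\le r/\la$.
\end{remark}

\begin{theorem}\label{th3}
Assume \eqref{ass}, and let $u$ be the control of a stationary solution. Then $\ep_N(u)\to0$ as $N\to\infty$, with the single exception of the solution $\xh$ in the range $h^0<\bar x\le1$. In that range
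\[
\liminf_{N\to\infty}\ep_N(0)\ge\frac{qY(\bar x-h^0)}{1+(b+q)(\la^{-1}+r^{-1})}>0.
\]
\end{theorem}

\section{Discussion}

The social norm makes expectations self-fulfilling: if agents expect others to become corrupted, they expect less detection and follow suit. One might therefore look for perpetual waves of corruption driven by expectations alone. Theorem \ref{th2} excludes such waves in the regimes (a)--(c). There the list of Theorem \ref{th1} contains every possible long-run outcome of the dynamic game.

The exception in Theorem \ref{th3} has a simple cause. If $h^0<1$, one persistently corrupted agent eventually starts an epidemic. This lowers the honest fraction from $1$ to $h^0$, and for $\bar x>h^0$ it makes her corruption profitable. The mean-field limit misses this, because it gives a single agent no influence. If nobody deviates, the finite population is absorbed at $\xh$, whereas \eqref{fw} started with $c>0$ leads to $x^0$. Thus the limits $N\to\infty$ and $t\to\infty$ do not commute when $u=0$ and $h^0<1$.

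Our answer to the first question of \cite{KM17} is not complete. We neither prove nor disprove the turnpike property for strong interaction combined with an intermediate value of $\la$, or for small $\la$ when $p=q+b$. We do not optimize the thresholds, obtain rates of convergence, or treat the discounted dynamic problem.

\section{Proof of Theorem \ref{th1}}

(i) We use the coordinates $(h,c)$. The equation $\dot\rho=0$ means $c=r(1-h)/(r+a)$, and on this curve $\dot c=Q_u(h)/(r+a)$. For $u>0$ we have $Q_u(0)<0<Q_u(1)$. Since $Q_u$ has degree at most two, it has exactly one root in $(0,1)$, and $Q_u'(h^u)>0$. For $u=0$ the roots in $[0,1]$ are $1$ and $h^0$, and $Q_0'(h^0)>0$ if $h^0<1$. This gives all rest points.

Suppose first that $u=0$ and $h^0=1$. Then
\[
\dot c=c[(p-q)h-b-\la]\le-(b+\la)c(1-h)\le-(b+\la)c^2.
\]
So $c$ decreases to $0$. Together with $\dot\rho\le(b+q)c-r\rho$ this proves global asymptotic stability.

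In all other cases $c^u>0$. On $\{c>0\}$,
\[
\frac{\pa}{\pa h}\left(\frac{\dot h}{c}\right)+\frac{\pa}{\pa c}\left(\frac{\dot c}{c}\right)
=-\frac{r+\la u+pc}{c}-\frac{\la uh}{c^2}<0.
\]
By Dulac's criterion there are no cycles in $\Sigma\cap\{c>0\}$. There are none in $\Sigma$ either, because $c$ stays positive once it is positive. The same inequality shows that the Jacobian at $x^u$ has negative trace. As $\dot h=-\dot\rho-\dot c$, its determinant is
\[
\frac{\pa\dot\rho}{\pa c}\frac{\pa\dot c}{\pa h}-\frac{\pa\dot\rho}{\pa h}\frac{\pa\dot c}{\pa c}
=(r+a)\frac{d}{dh}\frac{Q_u(h)}{r+a}\bigg|_{h=h^u}=Q_u'(h^u)>0.
\]
Hence $x^u$ is asymptotically stable. By the Poincar\'e--Bendixson theorem every $\om$-limit set contains a rest point. This completes the proof for $u>0$.

If $u=0$ and $h^0<1$, then $\xh$ is a saddle with eigenvalues $-r$ and $p-q-b-\la$, and its stable manifold is the line $c=0$. An orbit with $c>0$ does not converge to it. If $\xh$ belonged to the $\om$-limit set of such an orbit, then by the Butler--McGehee lemma \cite{SW} this set would contain another point of the stable manifold. The backward orbit of that point leaves $\Sigma$, which contradicts the invariance of $\om$-limit sets. So the orbit tends to $x^0$.

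(ii) For constant $x$, the constant solutions of \eqref{bw} are given by
\[
ry=\la D^++pcD,\qquad (\ka+a)D+\frac ar(\la D^++pcD)=\bar x-h.
\]
The left side of the last equation is an increasing bijection of $\R$ vanishing at $D=0$. So $D$ is unique and has the sign of $\bar x-h$. Also $h+c>0$ at a rest point, so $x$ determines $u$. The first three items follow.

A mixed control requires $Q_u(\bar x)=0$ with $\bar x\in(0,1)$. Since $Q_u(\bar x)$ is affine and strictly increasing in $u$, it has a zero $u\in(0,1)$ if and only if $Q_0(\bar x)<0<Q_1(\bar x)$. This means $h^1<\bar x<h^0$, and the zero is unique.

\section{Proof of Theorem \ref{th2}}

\paragraph{Step 1. Bounds and existence.}
System \eqref{bw} describes the differences $D=v_C-v_H$, $y=v_H-v_R$ of the optimal payoff $v$ for the chain \eqref{rates} with the running reward $(\bar x-h)\1_C$. Whatever the control, the path $x$ and the initial state, this chain is in $H$ after one unit of time with a probability bounded away from zero. Its backward propagator therefore contracts the oscillation of functions at a uniform exponential rate. Consequently $|D|+|y|$ is bounded in terms of its terminal value, uniformly in $T$ and in the path $x$.

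For two solutions of \eqref{bw} with the same $x$ we can write $D_1^+-D_2^+=\tilde u(D_1-D_2)$ with $\tilde u(t)\in[0,1]$. So their difference solves the backward equation with control $\tilde u$ and zero reward. It vanishes if it is bounded on $\R$. In particular, \emph{an entire solution with constant $x$ is stationary}.

Any uniformly bounded sequence of solutions has a subsequence along which $X$ converges locally uniformly and $u$ converges weakly-$*$. The limit is a solution, because \eqref{fw} is affine in $u$ and \eqref{cons} passes to the limit.

The existence argument is standard, cf. \cite{DGG}. Given a continuous path $x$ in $\Sigma$, solve \eqref{bw} from the terminal data, put $u=\min(1,nD^+)$, and solve \eqref{fw} from the initial data. This defines a continuous compact map of $C([0,T],\Sigma)$ into itself, which has a fixed point by Schauder's theorem. Letting $n\to\infty$ as above gives a solution on $[0,T]$. Letting $T\to\infty$ with zero terminal data gives a solution on $[0,\infty)$. This proves (i).

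\paragraph{Step 2. Reduction to entire solutions.}
Call a closed set $U\subset\Sigma$ \emph{ordered} if there is a function $V_0:\Sc\to\R$ such that every non-stationary entire solution with $x(\R)\subset U$ has limits $X(\pm\infty)\in\Sc$ and
\[
V_0(X(-\infty))<V_0(X(+\infty)).
\]

\begin{lemma}\label{lem1}
If $U$ is ordered, then the turnpike property holds for solutions with values in $U$, and each such solution on $[0,\infty)$ converges to a point of $\Sc$.
\end{lemma}

\begin{proof}
We may assume that the closed $\ep$-balls around the points of the finite set $\Sc$ are disjoint. Call the times in \eqref{tp} bad, and suppose that their measure tends to infinity along a sequence of solutions $X_n$. Choose bad times $t_n$ such that the measure of the bad times on each side of $t_n$ tends to infinity. A subsequence of $X_n(t_n+\cdot)$ converges to an entire solution $X^1$. It is not stationary, since the time $0$ is bad for it.

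Choose $s$ such that $X^1$ stays within $\ep/2$ of $X^1(+\infty)$ on $[s,\infty)$, and let $t_n'$ be the first bad time of $X_n$ after $t_n+s$. Then $t_n'-t_n\to\infty$, and $X_n$ stays within $\ep$ of $X^1(+\infty)$ on $[t_n+s,t_n']$. The measure of the bad times after $t_n'$ still tends to infinity. Repeating the argument at $t_n'$ gives a non-stationary entire solution $X^2$ with $X^2(-\infty)=X^1(+\infty)$, and so on. Thus $V_0$ takes infinitely many values, which is impossible.

For a solution on $[0,\infty)$, the bound \eqref{tp} and the Lipschitz continuity give $\operatorname{dist}(X(t),\Sc)\to0$. Since $\Sc$ is finite, $X$ converges.
\end{proof}

If $\Sigma$ is ordered and $\Sc$ is one point, then this point is the only entire solution. So $X_n(t_n)$ tends to it whenever $t_n\to\infty$, $T_n-t_n\to\infty$ and the terminal data are bounded. Hence (ii) and (iii) follow once we show that $\Sigma$ is ordered in the cases (a)--(c).

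\paragraph{Step 3. A Lyapunov functional.}
Let $G$ be a real rational function, bounded at infinity, with all poles in $\operatorname{Re}z<0$. We call such a function \emph{stable}, and we write $G(\pa)$ for the causal convolution operator on bounded functions on $\R$ with transfer function $G$. An example is the average over the past,
\[
E_\mu\varphi(t)=\frac{\mu}{\pa+\mu}\varphi(t)=\mu\int_0^\infty e^{-\mu s}\varphi(t-s)\,ds.
\]
We have $E_\mu\dot\varphi=\mu(\varphi-E_\mu\varphi)$. For $\varphi\ge0$ and $\nu>\mu>0$, a comparison of kernels gives
\begin{equation}\label{av}
E_\nu\varphi\le\frac\nu\mu E_\mu\varphi,\qquad
E_\mu E_\nu\varphi=E_\nu E_\mu\varphi\le\frac{\nu}{\nu-\mu}E_\mu\varphi.
\end{equation}

Let $G$ be stable and satisfy
\begin{equation}\label{pr}
G(0)=0,\qquad \operatorname{Re}G(i\om)\ge0\quad(\om\in\R).
\end{equation}
For an entire solution put $\Omega_1=\{D>0\}$, $\Omega_0=\{D<0\}$, and
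\[
J_j=\la(j-u)(1-\rho),\qquad j=0,1.
\]
Then $J_1\ge0\ge J_0$. On the open set $\Omega_j$ we have $J_j=0$, and $x$ is smooth. Define
\[
\phi=\dot h-G(\pa)h,\qquad \zeta=r^{-1}E_r(a\phi),
\]
\begin{equation}\label{sig}
\sigma=\dot\phi+(\ka+a)\phi+(\la j+pc)\zeta\quad\text{on }\Omega_j.
\end{equation}

\begin{lemma}\label{lem2}
Let $U$ be a compact subset of the domain of attraction of $x^0$ under $u=0$. Suppose that for some $\theta,\mu>0$ all entire solutions with values in $U$ satisfy
\begin{equation}\label{sign}
\sigma\le-\theta E_\mu|J_1|\ \text{ on }\Omega_1,\qquad
\sigma\ge\theta E_\mu|J_0|\ \text{ on }\Omega_0.
\end{equation}
Then $U$ is ordered.
\end{lemma}

\begin{proof}
We use the positive real (Kalman--Yakubovich--Popov) lemma \cite[Lemma 6.2]{Kh}. For a stable $G$ with $\operatorname{Re}G(i\om)\ge0$, it provides a quadratic form $\Pi$ in the state of a minimal realization of $G$ whose time derivative is at most the product of the input and the output. We take the input $h-\bar x$ and the corresponding bounded state. Since $G(0)=0$, we get $\dot\Pi\le(h-\bar x)G(\pa)h$. Put
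\[
V=y\zeta-D\phi+\tfrac12(h-\bar x)^2-\Pi.
\]
This function is bounded and Lipschitz, because by \eqref{cons}
\begin{equation}\label{Dh}
D\dot h=D(r\rho-phc)-\la(hD^++cD^-).
\end{equation}
From \eqref{bw} and $\dot\zeta=a\phi-r\zeta$ we find on $\Omega_0\cup\Omega_1$
\[
\frac d{dt}(y\zeta-D\phi)=-D\sigma-(h-\bar x)\phi.
\]
The same identity, with $D\sigma$ read as $0$, holds a.e. on $\{D=0\}$, since the derivatives of $D$ and $D\phi$ vanish a.e. there. Therefore
\begin{equation}\label{Vdot}
\dot V\ge-D\sigma\ge\theta\Gamma,\qquad \Gamma=D^+E_\mu|J_1|+D^-E_\mu|J_0|\ge0,
\end{equation}
and the continuous function $\Gamma$ is integrable on $\R$.

We claim that $\Gamma\equiv0$ only for stationary solutions. Indeed, if $\Gamma\equiv0$ and $t\in\Omega_j$, then $u=j$ a.e. on $(-\infty,t)$. By Theorem \ref{th1} the flow with $u=j$ attracts the compact set $U$ uniformly to $x^j$, so $x=x^j$ on $(-\infty,t]$. Thus $h$ is constant before $t_0=\sup\{t:D(t)\ne0\}\in[-\infty,\infty]$. After $t_0$ we have $\dot y=ry$, so $y=0$ by boundedness, and $h=\bar x$ by \eqref{bw}. By continuity $h$ is constant on $\R$. So is $\rho$, being a bounded solution of $\dot\rho=a(1-h)-(a+r)\rho$. The claim now follows from Step 1.

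The functions $|J_j|$ are affine in $u$, so $\Gamma$ converges pointwise along the convergent sequences of Step 1. As $\Gamma$ is integrable, every limit of $X(t_n+\cdot)$ with $|t_n|\to\infty$ has $\Gamma\equiv0$ and is stationary. Since $\Sc$ is finite, the limits $X(\pm\infty)\in\Sc$ exist.

It remains to identify the limits of $V$. With $A=bh+qh^2/2$ we have
\begin{equation}\label{A}
r^{-1}E_r(a\dot h)=A-E_rA.
\end{equation}
Hence $G(\pa)h$, $\zeta$ and, by \eqref{Dh}, $D\dot h$ tend to $0$ as $t\to\pm\infty$. The limits of $\Pi$ are the values of one fixed function at $h(\pm\infty)$. So $V(\pm\infty)=V_0(X(\pm\infty))$ for a function $V_0$ on $\Sc$. For a non-stationary solution, \eqref{Vdot} gives $V(-\infty)<V(+\infty)$.
\end{proof}

We shall verify \eqref{sign} using the forward equation alone. This is why the thresholds do not depend on $\bar x$. For $j=0,1$, the deviations $\eta=h-h^j$, $\xi=\rho-\rho^j$ satisfy the exact equations
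\begin{equation}\label{dev}
\left\{\begin{aligned}
&\dot\eta=-(\ka-ph^j)\eta+[r+ph^j-\la(1-j)]\xi+J_j,\\
&\dot\xi=(qc^j-a)\eta-(a+r)\xi.
\end{aligned}\right.
\end{equation}

\paragraph{Step 4. Fast execution.}
In this step $\la$ is large. The required size of $\la$, and the constants in $O(\cdot)$ and $\lesssim$, depend only on $b$, $r$ and an upper bound for $p+q$. We have $h^0=1$, and we take $U=\Sigma$, $\mu=r$ and
\[
G(z)=\frac{rq\,z}{(z+\la)(z+2r)},
\]
which satisfies \eqref{pr}. Put $\ell=h-E_{2r}h$ and $\psi=\la^{-1}E_\la\ell$, so that $G(\pa)h=rq\psi$. By \eqref{sig} and \eqref{A}, on $\Omega_j$ we have $\sigma=\sigma'-rq\sigma''$, where
\begin{align*}
\sigma'&=\ddot h+(\ka+a)\dot h+(\la j+pc)(A-E_rA),\\
\sigma''&=\ell+(pc+a)\psi+r^{-1}(\la j+pc)E_r(a\psi).
\end{align*}

\emph{The set $\Omega_1$.} We use \eqref{dev} with $j=1$. Let $\ka'=\ka-ph^1$, so that $\ka/2\le\ka'\le\ka\le2\la$. Write $\eta=m+n$, where $m$ is the bounded solution of
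\[
\dot m=-\ka'm+J_1.
\]
Then $0\le m\le2$ and $\dot n=-\ka'n+(r+ph^1)\xi$. Put $\bar m=E_rm$. Variation of constants gives
\[
|\xi|\lesssim E_{b+r}|\eta|,\qquad |n|\lesssim\la^{-1}E_{\la/2}|\xi|.
\]
By \eqref{av}, $E_r|n|\lesssim\la^{-1}E_r|\eta|$, and hence $E_r|\eta|\le2\bar m$. Using \eqref{av} again, we obtain on $\R$
\begin{equation}\label{small}
|\xi|+\la|n|+\la E_r|n|+|\dot n|\lesssim\bar m.
\end{equation}

On $\Omega_1$ we have $\dot h=r\rho-\ka h$. Differentiating and using $\dot c=-\dot h-\dot\rho$, we get
\[
\sigma'=(a+ph)\dot h+(r+ph)\dot\rho+\ka(A-E_rA).
\]
Let $a_1$ and $A_1$ be the values of $a$ and $A$ at $h^1$. By \eqref{small}, on $\Omega_1$
\[
\dot h=-\ka'm+O(\bar m),\qquad \dot\rho\le(q-b)m+O(\bar m),\qquad h=h^1+m+O(\bar m/\la),
\]
and everywhere $A=A_1+a_1m+qm^2/2+O(|n|)$. In particular, $E_rA\ge A_1+b\bar m-O(\bar m/\la)$. Substitution gives
\begin{align*}
\sigma'\le{}&\big[r(q-b)+ph^1(a_1+q-b-\ka')\big]m\\
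&+\big[p(q-b-\ka')+q(\ka/2-\ka')\big]m^2-\la b\bar m+O(\bar m)\\
\le{}&r(q-b)m-\la b\bar m+O(\bar m).
\end{align*}
Next, $\ell=\eta-E_{2r}\eta=m+O(\bar m)$ and $E_r|\ell|\lesssim\bar m$. By \eqref{av}, $|\psi|+\la E_r|\psi|\lesssim\bar m$, so that $\sigma''=m+O(\bar m)$. Thus
\[
\sigma\le-rbm-\tfrac12\la b\bar m\quad\text{on }\Omega_1.
\]
Since $E_rJ_1=E_r(\dot m+\ka'm)\le rm+2\la\bar m$, the first inequality in \eqref{sign} follows.

\emph{The set $\Omega_0$.} Here $\dot h=r\rho+\la c-phc$ and $\dot c=(ph-a-\la)c$. Hence $\ddot h+\ka\dot h=(r-\la)\dot\rho-ph\dot c$, and
\[
\sigma'=r[a(c+\rho)+(\la-r)\rho]+pc[h(\la-ph)+A-E_rA].
\]
From $\rho=r^{-1}E_r(ac)$ and \eqref{av} we get $E_rc\le r\rho/b$ and the upper bounds
\[
\ell\le E_{2r}(c+\rho)\lesssim\rho,\qquad \psi\lesssim\rho.
\]
Also $|\psi|\le1/\la$. Therefore $\sigma''\lesssim\rho+c/\la$, and
\begin{equation}\label{hon}
\sigma\ge\tfrac12rbc+\tfrac12r\la\rho+pc\big[\tfrac12\la h-(b+q)\big].
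\end{equation}

We claim that $\la(h+\rho)\ge\beta:=(b+q)(2+4p/r)$ at all times. Indeed, $\dot h\ge-2\la h$ and $\dot\rho\ge-2\la\rho$. If $(h+\rho)(t)<\beta/\la$, then $c\ge1/2$ on $[t-s,t]$, where $s=(2\la)^{-1}\log(\la/(2\beta))$. This gives $\rho(t)\ge bse^{-rs}/2$, which exceeds $\beta/\la$ for large $\la$, a contradiction.

So either the bracket in \eqref{hon} is nonnegative, or $r\la\rho/4\ge p(b+q)$. In both cases $\sigma\ge rbc/2+r\la\rho/4$ on $\Omega_0$. On the other hand, $|J_0|=\dot c+(\la+a-ph)c$ a.e. on $\R$, so
\[
E_r|J_0|\le rc+2\la r\rho/b.
\]
The second inequality in \eqref{sign} follows, and case (a) is proved.

\paragraph{Step 5. Slow execution and weak interaction.}
We fix $b,r$ and treat two limits together:
\begin{itemize}
\item[(I)] $\la\to\hat\la=0$, with $p,q$ fixed and $p\ne q+b$;
\item[(II)] $(\la,p,q)\to(\hat\la,0,0)$, where $0\le\hat\la<\infty$.
\end{itemize}
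It suffices to show that $\Sigma$ is ordered for parameters close to the limit. Indeed, (I) is case (b). For $p+q\le1$, Step 4 gives a threshold $\la_0$ depending only on $b,r$. So (II) and the compactness of $[0,\la_0]$ give case (c).

\emph{The choice of $U$.} In (II) take $U=\Sigma$. In (I) with $p<q+b$ also take $U=\Sigma$. Then $\dot c\le\la-[b-(p-q)^+]c$, so all solutions of \eqref{fw} on $\R$ with values in $\Sigma$ lie within $O(\la)$ of $\xh$.

In (I) with $p>q+b$, let $\hat x$ be the rest point of \eqref{fw} for $\la=0$ with $\hat h=b/(p-q)$ and $\hat c>0$. For $\la=0$ the system reads
\[
\dot h=-(r+p\hat c)(h-\hat h)-(r+ph)(c-\hat c),\qquad \dot c=(p-q)(h-\hat h)c.
\]
On $\Sigma\cap\{c>0\}$ put
\[
L=(p-q)\int_{\hat h}^h\frac{s-\hat h}{r+ps}\,ds+\int_{\hat c}^c\frac{s-\hat c}{s}\,ds+\nu(h-\hat h)(c-\hat c).
\]
The derivative of the sum of the first two terms is $-(p-q)(r+p\hat c)(h-\hat h)^2/(r+ph)$. That of $(h-\hat h)(c-\hat c)$ is at most $-\frac r2(c-\hat c)^2+O((h-\hat h)^2)$. So for a small $\nu>0$, both $L$ and $-\dot L$ are at least $\alpha|x-\hat x|^2$ for some $\alpha>0$.

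For $\la>0$ the control adds to $\dot L$ a term $k(O(1)-\hat c/c)$, where $k=\la(uh-(1-u)c)\in[-\la c,\la]$. Hence, for some constant $\beta>0$ and any control,
\[
\dot L\le-\alpha|x-\hat x|^2+\beta\la.
\]
For small $\la$, let $U$ be the smallest sublevel set of $L$ containing $\{\alpha|x-\hat x|^2\le2\beta\la\}$. It is a compact subset of $\{c>0\}$ that shrinks to $\hat x$, and $\dot L\le-\beta\la$ outside it. So $U$ is forward invariant, absorbs every path with $c>0$, and contains $x^0$ and $x^1$.

In this last case, if $U$ is ordered, then so is $\Sigma$. To see this, take a non-stationary entire solution not contained in $U$. We have $c\not\equiv0$, so the solution enters $U$ and converges, by Lemma \ref{lem1}, to a stationary solution in $U$. As $t\to-\infty$, either $c$ vanishes on a half-line or $L\to\infty$. In both cases $c\to0$ and $\rho=r^{-1}E_r(ac)\to0$. By Step 1, $X(-\infty)$ exists and is the stationary solution with distribution $\xh$. It is enough to give this solution a value of $V_0$ below all others.

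\emph{The frozen system.} In every case $a,pc,ph,qc$ tend to constants $\hat a,K,P,S$. The convergence is uniform over all entire solutions in $U$, and it also holds at $x^0$ and $x^1$. We freeze the coefficients of \eqref{dev} and \eqref{sig} at their limits. Then $J_j\mapsto\eta$ has the transfer function $(z+\hat a+r)/F_j$, and $\phi\mapsto\sigma$ has the transfer function $B_j/(z+r)$, where
\begin{align*}
F_j(z)&=(z+\hat\la+K-P)(z+\hat a+r)+[r+P-\hat\la(1-j)](\hat a-S),\\
B_j(z)&=(z+\hat\la+K+\hat a)(z+r)+\hat a(K+\hat\la j).
\end{align*}
We claim that these quadratic polynomials have positive coefficients, that
\[
W(z)=\frac{(z+r)F_j(z)}{(z+\hat a+r)B_j(z)}
\]
does not depend on $j$, and that for some $\theta_0>0$
\begin{equation}\label{phase}
\operatorname{Im}W(i\om)\ge\frac{\theta_0\,\om}{1+\om^2},\qquad\om\ge0.
\end{equation}

In (II) we have $K=P=S=0$, $F_j=B_j$ and $W=(z+r)/(z+b+r)$. In (I) with $p<q+b$ we have $K=S=0$, $P=p<\hat a$, $F_j=(z+r)(z+\hat a-p)$, and
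\[
W=\frac{z+r}{z+\hat a+r}\cdot\frac{z+\hat a-p}{z+\hat a}.
\]
For $0<s\le s'$, the value of $(z+s)/(z+s')$ at $i\om$ has real part at least $s/s'$ and imaginary part $(s'-s)\om/(s'^2+\om^2)$. This proves the claim in these two cases.

In (I) with $p>q+b$ we have $P=\hat a$ and $0<S<K$. With $d=K(\hat a+r)+\hat ar$,
\[
F_j=z^2+(K+r)z+(\hat a+r)(K-S),\qquad B_j=z^2+(K+\hat a+r)z+d.
\]
Multiplying $\operatorname{Im}W(i\om)$ by $\om^{-1}|i\om+\hat a+r|^2|B_j(i\om)|^2$ gives the polynomial
\[
I_S(\om)=\om^{-1}\operatorname{Im}\big[(r(\hat a+r)+\om^2+i\hat a\om)F_j(i\om)B_j(-i\om)\big],
\]
which is affine in $S$. At the endpoints $S=0$ and $S=K$, expansion yields
\begin{align*}
I_0={}&\hat a\big[\om^4+(\om^2-\hat aK)^2+(K^2+3r^2+\hat ar)\om^2+K^2r(2\hat a+r)+r^3(\hat a+r)\big],\\
I_K={}&2\hat a\om^4+\big[\hat a(K^2+Kr+2r^2+\hat ar)+d(K+r)\big]\om^2+r(\hat a+r)(K+r)d.
\end{align*}
Both exceed a positive multiple of $1+\om^4$, which proves \eqref{phase}.

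\emph{The multiplier.} Choose $0<\mu<r/2$ such that all roots of $F_j$ and $B_j$ lie in $\operatorname{Re}z<-2\mu$, and put
\[
M(z)=z\left(1+\frac{\gamma}{z+\mu}\right)W(z),\qquad G(z)=z-M(z).
\]
As $W(\infty)=1$, the function $G$ is stable. The imaginary part of $W(i\om)/(i\om+\mu)$ is $O(|\om|/(1+\om^2))$. By \eqref{phase}, we can therefore fix $\gamma>0$ so small that \eqref{pr} holds.

\emph{The error terms.} Fix $j$ and put $\bar J=E_\mu|J_j|$. The estimates below are uniform over entire solutions in $U$, and $o(1)$ refers to the limit (I) or (II). Write \eqref{dev} for $Z=(\eta,\xi)$ as the frozen system plus a remainder $\mathcal E=\mathcal A(t)Z$, where $\mathcal A(t)=o(1)$. Variation of constants gives
\[
|Z|\lesssim E_{2\mu}\big(|J_j|+o(1)|Z|\big).
\]
Applying $E_\mu$ and using \eqref{av}, we get $E_\mu|Z|\lesssim\bar J$, and then $|Z|\lesssim\bar J$. Thus $|\mathcal E|+E_\mu|\mathcal E|\le o(1)\bar J$.

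Let $\hat Z=(\hat\eta,\hat\xi)$ be the bounded solution of the frozen system with the same source $J_j$. The difference $\Delta=Z-\hat Z$ solves the frozen system with the source $\mathcal E$, so
\[
|\Delta|+|\dot\Delta|+E_\mu|\Delta|\le o(1)\bar J.
\]
On $\Omega_j$ we have $|\dot Z|\lesssim|Z|$. The nonzero entries of $\dot{\mathcal A}$ are $-p\dot c$ and $-q\dot h$, and on $\Omega_j$ they are $O((p+q)|Z|)=o(1)$. Hence $\dot{\mathcal E}$, and with it $\ddot\Delta$, is $o(1)\bar J$ on $\Omega_j$.

Next, $\phi=M(\pa)\eta$ satisfies $|\phi|\lesssim|J_j|+\bar J$, and so $E_r|\phi|\lesssim\bar J$. Freezing the coefficients in \eqref{sig} therefore gives, on $\Omega_j$,
\[
\sigma=N_j(\pa)\eta+o(1)\bar J,\qquad
N_j(z)=\frac{B_j(z)M(z)}{z+r}=z\left(1+\frac\gamma{z+\mu}\right)\frac{F_j(z)}{z+\hat a+r}.
\]
The operator $N_j(\pa)$ is the sum of a second order differential operator and a causal convolution with a kernel $O(e^{-\mu t})$. By the bounds on $\Delta$, replacing $\eta$ by $\hat\eta$ changes $N_j(\pa)\eta$ by $o(1)\bar J$ on $\Omega_j$. Finally, in the sense of distributions,
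\[
N_j(\pa)\hat\eta=\dot J_j+\gamma(J_j-E_\mu J_j).
\]
Since $J_j=0$ on the open set $\Omega_j$, we conclude that
\[
\sigma=-\gamma E_\mu J_j+o(1)E_\mu|J_j|\quad\text{on }\Omega_j.
\]
As $J_1\ge0\ge J_0$, this gives \eqref{sign} with $\theta=\gamma/2$ close to the limit. Lemma \ref{lem2} completes the proof.

\section{Proof of Theorem \ref{th3}}

Let players $2,\dots,N$ use the control $u$. For each $N$ take any initial configuration and any strategy of player 1, and let $\1_H,\1_C,\1_R$ be the indicators of her state. Choose $T_N\ge N$ such that her expected average income on $[0,T_N]$ is within $1/N$ of her payoff $\mathcal P_N$. Write
\[
\langle\varphi\rangle=\frac1{T_N}\,\mathbf E\int_0^{T_N}\varphi\,dt.
\]
Dynkin's formula for $\1_R$ gives $r\langle\1_R\rangle=\langle a\1_C\rangle+o(1)$. Consequently
\begin{equation}\label{pay}
\mathcal P_N=w_H+qY\langle(\bar x-h)\1_C\rangle+o(1).
\end{equation}

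We first locate the occupation measures of $x$ by a standard argument, cf. \cite{BL}. Let $\pi$ be a limit point of these measures, let $\mathbf v$ be the vector field \eqref{fw}, and let $\Phi_t$ be its flow. On a smooth function $F(x)$ the generator equals $\nabla F\cdot\mathbf v+O(1/N)$, whatever player 1 does. Hence $\int\nabla F\cdot\mathbf v\,d\pi=0$. Applying this to $F\circ\Phi_t$ shows that $\pi$ is invariant. By Theorem \ref{th1} all orbits converge, so $\pi$ is carried by the rest points.

(i) Suppose that $u>0$ or $h^0=1$. Then $\pi$ is the point mass at $x^u$. Let $(x^u,D,y)$ be the stationary solution, and put $(v_R,v_H,v_C)=(0,y,y+D)$. If $L^{ind}$ is the generator of \eqref{rates} at $x=x^u$, then \eqref{bw} gives
\[
L^{ind}v+(\bar x-h^u)\1_C\le ry
\]
for every control, with equality for the control $(u,1-u)$. Since $\langle|x-x^u|\rangle\to0$, Dynkin's formula for $v$ yields $\langle(\bar x-h)\1_C\rangle\le ry+o(1)$, with equality if player 1 does not deviate. By \eqref{pay}, $\ep_N(u)\to0$.

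(ii) Suppose that $u=0$ and $h^0<1$, that is, $p>q+b+\la$. If nobody deviates, the finite chain is absorbed in the all-honest configuration, and the payoff is $w_H$.

For an arbitrary strategy of player 1, let $n$ be the number of corrupted agents among the others. It increases with the rate $p(h-\1_H/N)(n+\1_C)$ and decreases with the rate $(\la+a)n$. Fix $\beta_1,\beta_2$ with $p>\beta_1>\beta_2=q+b+\la$. Choose a ball $O$ around $\xh$, whose closure does not contain $x^0$, such that in $O$ the first rate is at least $\beta_1(n+\1_C)$ for large $N$. Fix $l\ge2$ with
\[
\delta:=\beta_1-\beta_2\frac{l+1}{l-1}>0.
\]
Let $\Theta$ be the generator applied to $\log(l+n)$. It is bounded uniformly in $N$, and $\langle\Theta\rangle\to0$ because $T_N\ge N$. In $O$,
\[
\Theta\ge\frac{\beta_1(n+\1_C)}{l+n+1}-\frac{\beta_2n}{l+n-1}
\ge\delta\,\frac{n+\1_C}{l+n+1}\ge\frac{\delta}{l+1}\1_C.
\]
Near $x^0$ the number $n$ is of order $N$, so $\Theta=(p-q)(h-h^0)+O(1/N)$ there. Every limit point $\pi$ is carried by $\{x^0,\xh\}$, whence $\langle\Theta\1_{x\notin O}\rangle\to0$. It follows that $\langle\1_C\1_{x\in O}\rangle\to0$, and \eqref{pay} becomes
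\[
\mathcal P_N=w_H+qY(\bar x-h^0)\langle\1_C\rangle+o(1).
\]

If $\bar x\le h^0$, this shows that $\ep_N(0)\to0$. Otherwise, by Theorem \ref{th1}, the stationary solution under consideration is $\xh$ and $h^0<\bar x\le1$. Let player 1 use $u_H=1$, $u_C=0$. Dynkin's formula for $\1_C$ and $\1_R$ gives
\[
\la\langle\1_H\rangle\le(b+q)\langle\1_C\rangle+o(1),\qquad
r\langle\1_R\rangle\le(b+q)\langle\1_C\rangle+o(1).
\]
Hence $\liminf\langle\1_C\rangle\ge[1+(b+q)(\la^{-1}+r^{-1})]^{-1}$, which gives the stated lower bound.

\begin{thebibliography}{99}

\bibitem{Ang} D. Angeli. Systems with counterclockwise input-output dynamics. IEEE Trans. Automat. Control 51 (2006), 1130--1143.

\bibitem{BL} M. Bena\"im and J.-Y. Le Boudec. A class of mean field interaction models for computer and communication systems. Performance Evaluation 65 (2008), 823--838.

\bibitem{CP} M. Cirant and A. Porretta. Long time behaviour and turnpike solutions in mildly non-monotone mean field games. arXiv:2101.09965.

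\bibitem{CZ} A. Cohen and E. Zell. Asymptotic Nash equilibria of finite-state ergodic Markovian mean field games. arXiv:2404.11695.

\bibitem{DST} P. Dai Pra, E. Sartori and M. Tolotti. Climb on the bandwagon: consensus and periodicity in a lifetime utility model with strategic interactions. arXiv:1804.07469.

\bibitem{DGG} J. Doncel, N. Gast and B. Gaujal. Discrete mean field games: existence of equilibria and convergence. arXiv:1909.01209.

\bibitem{GMS} D. A. Gomes, J. Mohr and R. R. Souza. Continuous time finite state mean field games. Appl. Math. Optim. 68 (2013), 99--143.

\bibitem{Het} H. W. Hethcote. Qualitative analyses of communicable disease models. Math. Biosci. 28 (1976), 335--356.

\bibitem{Hof} F. H\"ofer. Convergence of potential mean-field games via Lyapunov methods. arXiv:2604.17639.

\bibitem{HMC} M. Huang, R. Malham\'e and P. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. Commun. Inf. Syst. 6 (2006), 221--252.

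\bibitem{Kh} H. K. Khalil. Nonlinear Systems, 3rd ed. Prentice Hall, 2002.

\bibitem{KM17} V. N. Kolokoltsov and O. A. Malafeyev. Mean-field-game model of corruption. Dyn. Games Appl. 7 (2017), 34--47. We refer to the version arXiv:1507.03240.

\bibitem{KM18} V. N. Kolokoltsov and O. A. Malafeyev. Corruption and botnet defense: a mean field game approach. Int. J. Game Theory 47 (2018), 977--999. We refer to the version arXiv:1607.07350.

\bibitem{KM19} V. N. Kolokoltsov and O. A. Malafeyev. Many Agent Games in Socio-economic Systems: Corruption, Inspection, Coalition Building, Network Growth, Security. Springer, 2019.

\bibitem{KW} A. Korobeinikov and G. C. Wake. Lyapunov functions and global stability for SIR, SIRS, and SIS epidemiological models. Appl. Math. Lett. 15 (2002), 955--960.

\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. Jpn. J. Math. 2 (2007), 229--260.

\bibitem{Mas} M. Masoero. On the long time convergence of potential MFG. arXiv:1807.10710.

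\bibitem{Neu} B. A. Neumann. Stationary equilibria of mean field games with finite state and action space. arXiv:1901.08803.

\bibitem{NS} B. A. Neumann and F. T. Seifried. Finite state mean field games with common shocks. arXiv:2404.08316.

\bibitem{SW} H. L. Smith and P. Waltman. The Theory of the Chemostat. Cambridge Univ. Press, 1995.

\bibitem{TLEA} H. Tembine, J.-Y. Le Boudec, R. El-Azouzi and E. Altman. Mean field asymptotics of Markov decision evolutionary games and teams. arXiv:1109.2724.

\bibitem{ZF} G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control 6 (1968), 89--108.

\end{thebibliography}
\end{document}
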